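# Optimal tensor network ranks for non-linear dynamical laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The governing equation of a chain of interacting variables can be stored as a family of tensor trains that draw their cores from a small common pool. The cost of this model is set by the number $n$ of cores per site and by their rank $r$. In this work, we determine the optimal trade-off between the two, up to constant factors and for every $n\ge 2$. If each component is a sum of $R$ products of range $s$, the optimal rank for arbitrarily accurate representation is of order $R+\sqrt{Rs/n}$. An exact representation needs at most a subpolynomial factor more. For interactions that decay with exponent $\chi>1$, the optimal rank of one component at accuracy $\varepsilon$ is of order $\varepsilon^{-1/(\chi-1/2)}$, which improves the known bound $\varepsilon^{-1/(\chi-1)}$. For $\chi>3/2$, two cores per site represent the entire system at this same rank. At $\chi=3/2$ the optimal rank gains a logarithmic factor, and below $3/2$ its exponent changes to $1/(2\chi-2)$. All rank bounds are independent of the number of variables.

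## I. Introduction

Learning a dynamical law from data requires a hypothesis set that contains the law and is small enough to be searched. For a system with state $x=(x_1,\dots,x_d)$, the law is a governing equation $f=[f_1\dots f_d]$, whose component $f_l$ gives the velocity or acceleration of $x_l$. Sparse regression over a function dictionary (Brunton et al., 2016) works well for small $d$. Product dictionaries grow exponentially with $d$, which has led to tensor train (TT) parameterizations (Oseledets, 2011; Gelß et al., 2019).

Goeßmann et al. (2020, Thm. 5) justified such parameterizations by locality. Suppose that each $f_l$ is a sum of $R$ products of univariate functions of $x_{l-s_1},\dots,x_{l+s_2}$. They showed that the system is represented with rank $R$ if every site holds $n=s_1+s_2+2$ alternative cores, called *activation types*, among which a selection tensor chooses. Without a selection tensor, their rank bound grows linearly along the chain. Fuksa et al. (2024, Cor. 7) extended the analysis to interactions that decay with exponent $\chi>1$. By truncating the range, they approximated each component to accuracy $\varepsilon$ with rank $O(\varepsilon^{-1/(\chi-1)})$. To our knowledge, these are the best bounds available for the two classes. They leave the following question open.

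**Problem 1 (Optimal core sharing).** *Given a class of governing equations and a number $n$ of activation types, find the smallest rank that suffices for every system in the class.*

In this work, we solve Problem 1 up to constant factors for both classes, in the sense of approximate representation. Our constructions identify an interaction term by a *pair* of bond indices, so that a core of rank $r$ serves of the order of $r^2$ terms. Different terms then pass through the same bond index, and the main difficulty is to keep them from mixing along an arbitrarily long chain.

Several earlier ideas enter the proofs. We start from the finite automaton description of matrix product operators (Crosswhite & Bacon, 2008; Fröwis et al., 2010). Suppressing unwanted index combinations by a quadratic exponent is due to Strassen (1987). Vrana & Christandl (2017) extended this method to general networks, with constants that depend on the network; see Chang et al. (2026) for recent bounds on cycles. Christandl et al. (2020) used such limits to reduce bond dimensions. Our additional ingredient is a selection pattern, derived from the doubling map, that makes the constants independent of the length of the chain. Our exact construction uses convexity in many dimensions, in the spirit of Behrend (1946) and Ruzsa & Szemerédi (1978). For decaying interactions we use Maurey's sampling argument (Pisier, 1981), which Ergür et al. (2022) applied to symmetric tensor rank. Much smaller ranks are possible for pair interactions with hierarchically low-rank couplings (Lin & Tong, 2019; Ceruti et al., 2024). We assume no such structure.

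Section II introduces the parameterization, Section III states and discusses the rank bounds, and Section IV lists open questions. The proofs are given in the appendices.

## II. Parameterization of systems of functions

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Univariate functions are taken from the real space $H=L^2([0,1])$, and multivariate functions carry the norm of $L^2([0,1]^d)$. The distance between two systems $f$ and $F$ is $\max_l\|f_l-F_l\|$. We write $\mathbf 1[\cdot]$ for the indicator of a condition.

**Definition 2 (Selection format).** *An $(n,r)$-representation of a system $F$ is a decomposition*

$$
F_l(x)=u_l^{T}A^1_{q(1,l)}(x_1)\,A^2_{q(2,l)}(x_2)\cdots A^d_{q(d,l)}(x_d)\,w_l ,\qquad l\in[d]. \tag{1}
$$

*The selection pattern $q(k,l)$ takes at most $n$ values. Each core $A^k_q$ is an $r_{k-1}\times r_k$ matrix with entries in $H$, the boundary vectors $u_l,w_l$ are constant, and $r_0,\dots,r_d\le r$. The representation is* closed *if $r_0=r_d=1$ and $u_l=w_l=1$.*

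Closed representations are exactly the selection tensor model of Goeßmann et al. (2020, Fig. 3b). The boundary vectors attach the equation index to the two ends of the train, as their single TT model (Fig. 3c) does at one end. For a dictionary of $\tilde p$ univariate functions, the format has at most $dnr^2\tilde p+2dr$ parameters.

For $L\ge1$, the *window* of range $L$ around $l$ is $\{l-L,\dots,l+L\}\cap[d]$. It contains at least two sites. A *term of rank $N$* on a window $\{a,\dots,b\}$ is a function

$$
g(x)=G^a(x_a)G^{a+1}(x_{a+1})\cdots G^b(x_b), \tag{2}
$$

where the factors have entries in $H$ and sizes $1\times N$, $N\times N$, …, $N\times1$. Equivalently, $g$ depends only on the window and has separation rank at most $N$ at every bond (Holtz et al., 2012). Terms of rank one are products of univariate functions.

## III. Optimal ranks for one-dimensional systems

### A. Interactions of finite range

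**Definition 3 (Interaction profile).** *A governing equation has* profile $(L_1,\dots,L_R)$ *and* term rank $N$ *if $f_l=\sum_{i=1}^R g_{l,i}$ for all $l$, where $g_{l,i}$ is a term of rank $N$ on the window of range $L_i$ around $l$. The* load *of the profile is*

$$
M=\sum_{i=1}^R(2L_i+1).
$$

Thus $R$ counts the terms in one equation, while $M$ bounds the number of terms in the whole system that involve one variable.

**Theorem 4 (Optimal representation of finite-range systems).** *Let $f$ have a profile with $R$ terms and load $M$, and term rank $N$. Let $n\ge2$ and put*

$$
\Gamma=R+\sqrt{M/n}.
$$

*(i) The system $f$ has a closed $(n,r)$-representation with $r\le 2+N\big(R+M/(n-1)\big)$.*

*(ii) The system $f$ is a limit of systems having $(n,r)$-representations with $r\le18(N+2)\Gamma$.*

*(iii) The system $f$ itself has an $(n,r)$-representation with*

$$
r\le N\Gamma\exp\Big(C\sqrt{\log(16\Gamma)\,\log\log(16\Gamma)}\Big),
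$$

*where $C$ is an absolute constant. Every entry of its cores and boundary vectors is $0$, $1$, or an entry of a factor of one of the $g_{l,i}$.*

*(iv) There is $K=O(\log(n\Gamma))$ such that, for $d\ge2K$, the representations in (ii) and (iii) can be made closed without changing $r_k$ for $K\le k\le d-K$. The remaining ranks grow by a factor $O(n\Gamma K)$.*

*(v) For every profile, every $N$ and every $d\ge2\max_iL_i+2$, there is a system whose arbitrarily accurate approximation requires*

$$
r\ge N\max\big\{R,\sqrt{M/(6n)}\big\}.
$$

*There is also a system whose arbitrarily accurate approximation in the closed format requires $r\ge NM/(2n)$.*

The proof is given in Apps. A and B. The selection patterns depend only on $d$, $n$ and the profile. All core entries lie in the span of the constant function and the entries of the given terms, so no larger dictionary is needed.

Parts (ii) and (v) identify $N\Gamma$ as the optimal order of the rank. Part (i), a direct adaptation of the automaton construction, has the optimal order for the largest rank of a closed representation. By (iv), the difference between the two formats is confined to logarithmically many bonds at the ends of the chain.

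The systems of Goeßmann et al. (2020) have $N=1$ and $L_i=s:=\max\{s_1,s_2,1\}$, where our $R$ is their separation rank. The bounds compare as follows.

| Representation | Activation types | Rank | Core entries per site |
|---|---|---|---|
| Goeßmann et al., single TT | $1$ | $O(d+Rs)$ | $O((d+Rs)^2)$ |
| Goeßmann et al., selection tensor | $s_1+s_2+2$ | $R$ | $O(R^2s)$ |
| Thm. 4(ii), arbitrarily accurate | $2$ | $O(R+\sqrt{Rs})$ | $O(R^2+Rs)$ |
| Thm. 4(iii), exact | $2$ | $(R+\sqrt{Rs})^{1+o(1)}$ | $(R^2+Rs)^{1+o(1)}$ |

If each variable interacts with every other variable in its window through a separate product, then $R$ is of order $s$. In this case two activation types suffice at rank $O(s)$, and the number of core entries per site drops from order $s^3$ to order $s^2$. These gains are asymptotic. For nearest-neighbour models, the earlier selection tensor remains more economical.

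### B. Algebraically decaying interactions

The following class is that of Fuksa et al. (2024, Def. 5), with the interaction strength normalized to one.

**Definition 5 (Algebraic decay).** *A governing equation has* decay exponent $\chi$ *and term rank $N$ if*

$$
f_l=\sum_{L=1}^{d}L^{-\chi}g_{l,L},
$$

*where $g_{l,L}$ is a term of rank $N$ on the window of range $L$ around $l$, and $\|g_{l,L}\|\le1$.*

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\chi$.

**Theorem 6 (Optimal approximation of decaying interactions).** *Let $\chi>1$ and let $\varepsilon>0$ be small enough in terms of $\chi$. Consider all systems with decay exponent $\chi$ and term rank $N$, in any number of variables.*

*(i) The smallest TT rank that suffices to approximate every single component within $\varepsilon$ satisfies*

$$
r\asymp N\varepsilon^{-1/(\chi-1/2)}.
$$

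*(ii) For $n\ge2$, the smallest $r$ such that every system is within $\varepsilon$ of one with an $(n,r)$-representation satisfies*

$$
r\asymp N\cdot
\begin{cases}
\varepsilon^{-1/(\chi-1/2)}, & \chi>3/2,\\[2pt]
\varepsilon^{-1}\big(1+n^{-1/2}\log(1/\varepsilon)\big), & \chi=3/2,\\[2pt]
\varepsilon^{-1/(\chi-1/2)}+n^{-1/2}\varepsilon^{-1/(2\chi-2)}, & 1<\chi<3/2.
\end{cases}
$$

We prove Thm. 6 in App. C. For every $\chi>1$, the exponent for the whole system with two activation types is strictly smaller than the exponent $1/(\chi-1)$ previously known for a single component. For example, at $\chi=2$ the rank drops from $N\varepsilon^{-1}$ to $N\varepsilon^{-2/3}$, and for $\chi<3/2$ the exponent is halved.

The core entries in Thm. 4(ii) become unbounded in the limit. Using Thm. 4(iii) in its place avoids the limit and gives the upper bounds of Thm. 6 up to a factor $\varepsilon^{-o(1)}$. In either case, Thm. 4(iv) converts the result to the closed format.

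The last statement shows that the assumptions on $n$ and $\chi$ are necessary, and that the square root in Thm. 4 is already needed for a very small dictionary. It is proved in App. D.

**Observation 7 (Limits of the representation).** *Let $0<\varepsilon<1$.*

*(i) For $n=1$, accuracy $\varepsilon$ may require $r^2\ge(1-\varepsilon^2)d$, even without interactions.*

*(ii) For $\chi\le1$, no rank independent of $d$ achieves accuracy $\varepsilon$, even for a single component.*

*(iii) Let $N=1$, $L_1=\dots=L_R=s$, $R\le2^s$ and $d\ge4s$. Arbitrarily accurate approximation of all such systems over the dictionary $\{1,x\}$ requires $r\ge\max\{R,\sqrt{Rs/(8n)}\}$.*

## IV. Conclusion and outlook

We have determined how the rank of a one-dimensional governing equation depends on the number of cores available at each site. Two quantities control the answer: the number of terms in one equation, and the square root of the number of terms that one core has to serve. For algebraic decay and fixed $n$, the second overtakes the first at $\chi=3/2$.

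We do not know whether the subpolynomial factor in the exact representation can be removed. The lower bounds of Thm. 6 use large dictionaries, as Def. 5 permits, and we have not determined the rates for a fixed dictionary. Finally, our results concern expressivity. Whether alternating optimization finds representations of optimal rank from data remains open.

# Appendices

App. A contains the constructions for Thm. 4(i)–(iv), and App. B the lower bounds for Thm. 4(v). Both are used in App. C to prove Thm. 6. App. D proves Observation 7.

## Appendix A. Proof of the upper bounds in Theorem 4

### 1. Sorting the terms into lanes

Fix an integer $Q\ge1$ and call $v(l)=l\bmod Q$ the *class* of equation $l$. Choose *markers* $\hat l\in[d]$ with $|\hat l-l|\le1$, such that distinct equations of the same class have distinct markers.

**Lemma 8 (Lane decomposition).** *There are $\Lambda\le R+M/Q$ and matrices $B^k_{v,\alpha,y}(x_k)$, for $0\le v<Q$, $0\le\alpha<\Lambda$ and $y\in\{0,1\}$, with rows and columns indexed by $\{\mathrm{in},1,\dots,N,\mathrm{out}\}$, such that*

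$$
f_l=\sum_{\alpha=0}^{\Lambda-1}\Big(\prod_{k=1}^dB^k_{v(l),\alpha,\mathbf 1[k=\hat l]}(x_k)\Big)_{\mathrm{in},\mathrm{out}} . \tag{3}
$$

*Their entries are $0$, $1$, or entries of the factors of the terms.*

*Proof.* Put $\nu_i=\lceil(2L_i+1)/Q\rceil$ and assign the term $g_{l,i}$ to the *lane* $(i,\lfloor l/Q\rfloor\bmod\nu_i)$. There are $\Lambda=\sum_i\nu_i\le R+M/Q$ lanes. Two distinct terms $g_{l,i}$ and $g_{l',i}$ of the same class and lane satisfy $|l-l'|\ge Q\nu_i\ge2L_i+1$, so their windows are disjoint.

Set the $(\mathrm{in},\mathrm{in})$ and $(\mathrm{out},\mathrm{out})$ entries of $B^k_{v,\alpha,y}$ to $1$. At most one term $g_{l',i}$ of class $v$ and lane $\alpha$ has a window $\{a,\dots,b\}$ containing $k$. If there is one, insert its factor $G^k$ from (2) into the block

$$
\{\mathrm{in}\}\times[N]\ \text{ if }k=a,\qquad [N]\times[N]\ \text{ if }a<k<b,\qquad [N]\times\{\mathrm{out}\}\ \text{ if }k=b,
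$$

and multiply this block by $y$ if $k$ is the marker of $l'$. All other entries are zero.

A contributing index sequence from $\mathrm{in}$ to $\mathrm{out}$ leaves $\mathrm{in}$ at the first site of one window and enters $\mathrm{out}$ at the last site of the same window. Every window of $l'$ contains the marker of $l'$. Hence the $\alpha$-th summand of (3) is the sum of those terms of class $v(l)$ and lane $\alpha$ whose marker is $\hat l$. These are exactly the terms of $f_l$ in that lane. ∎

*Proof of Thm. 4(i).* Take $Q=n-1$ and $\hat l=l$. Let $q(k,l)=v(l)$ for $k\ne l$, and let $q(k,k)$ be one further type $\star$. At site $k$, type $v$ uses the matrices $B^k_{v,\alpha,0}$, and type $\star$ uses $B^k_{v(k),\alpha,1}$. Combine the lanes into one matrix, with a separate copy of $[N]$ for each lane and common indices $\mathrm{in}$ and $\mathrm{out}$ whose diagonal entries are $1$. A contributing index sequence visits exactly one lane, so the $(\mathrm{in},\mathrm{out})$ entry of the product is (3). Keeping only row $\mathrm{in}$ of the first core and column $\mathrm{out}$ of the last gives a closed representation of rank at most $2+N\Lambda$. ∎

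### 2. Routing the lanes through a narrow bond

Let $P\ge3$ be odd. Below, $c$ and $\alpha$ range over $\{0,\dots,P-1\}$.

**Definition 9 (Router).** *A router of width $\rho$ consists of:*

- *state sets $\Sigma_0,\dots,\Sigma_d$, each of size at most $\rho$;*
- *bits $z_k(c)$, with $z_k(c)=0$ for even $k$;*
- *designated paths $\pi^{c,\alpha}\in\Sigma_0\times\dots\times\Sigma_d$;*
- *real weights $u_c(\sigma)$, $\omega_k(z;\sigma,\sigma')$ and $w_c(\sigma)$, which may depend on $t\in(0,1)$.*

*We require two properties.*

*(R1) For each $k$, the pair $(\pi^{c,\alpha}_{k-1},\pi^{c,\alpha}_k)$ determines $(c,\alpha)$.*

*(R2) For each $c$ and each path $\sigma=(\sigma_0,\dots,\sigma_d)$,*

$$
\lim_{t\to0}\ u_c(\sigma_0)\prod_{k=1}^d\omega_k\big(z_k(c);\sigma_{k-1},\sigma_k\big)\,w_c(\sigma_d)
=\mathbf 1\big[\sigma=\pi^{c,\alpha}\text{ for some }\alpha\big]. \tag{4}
$$

*The router is* exact *if all weights are $0$ or $1$, independently of $t$.*

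From now on, let $m=\lfloor n/2\rfloor$ and let $P$ be the least odd integer with $P\ge R+\sqrt{M/m}$. Since $m\ge n/3$ and $R\ge1$, we have $3\le P\le3\Gamma$.

**Lemma 10 (From routers to cores).** *If there is a router of width $\rho$, then $f$ is a limit of systems with $(n,(N+2)\rho)$-representations. If the router is exact, then $f$ itself has such a representation, with entries as in Thm. 4(iii).*

*Proof.* Apply Lemma 8 with $Q=mP$ and the even markers $\hat l=\max\{2,2\lfloor l/2\rfloor\}$. Equations with the same marker differ by at most $2<Q$, so these markers are admissible. We have $\Lambda\le R+M/(mP)\le P$. Set $B^k_{v,\alpha,y}=0$ for $\Lambda\le\alpha<P$.

Identify each class with a pair $(c,e)$, where $e\in[m]$. The activation types are the $2m\le n$ pairs $(e,y)$ with $y\in\{0,1\}$. An equation $l$ of class $(c,e)$ uses the pattern

$$
q(k,l)=\begin{cases}(e,z_k(c)), & k\text{ odd},\\ (e,\mathbf 1[k=\hat l]), & k\text{ even}.\end{cases}
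$$

The core $A^k_{(e,y)}$ consists of blocks of size $N+2$, indexed by $\Sigma_{k-1}\times\Sigma_k$. For all $c',\alpha$, the block in position $(\pi^{c',\alpha}_{k-1},\pi^{c',\alpha}_k)=:(\sigma,\sigma')$ is

$$
\omega_k(y;\sigma,\sigma')\,B^k_{(c',e),\alpha,0}\quad(k\text{ odd}),\qquad
\omega_k(0;\sigma,\sigma')\,B^k_{(c',e),\alpha,y}\quad(k\text{ even}).
$$

This is well defined by (R1). All other blocks vanish. The boundary vectors of equation $l$ are $u_c\otimes\mathbf e_{\mathrm{in}}$ and $w_c\otimes\mathbf e_{\mathrm{out}}$, where $\mathbf e$ denotes a coordinate vector.

Expand (1) as a finite sum over paths $\sigma$. Each summand is the weight in (4) times a square-integrable function that does not depend on $t$. By (R2), only the paths $\pi^{c,\alpha}$ survive in the limit, and their sum is (3). For an exact router no limit is needed. ∎

### 3. A router of linear width

**Lemma 11 (Doubling map router).** *For every $d$ there is a router of width $6P$.*

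*Proof.* First let $d=2J$ be even. Put $c_j=2^jc\bmod P\in\{0,\dots,P-1\}$ and define $\zeta_j\in\{0,1\}$ by $c_j=2c_{j-1}-P\zeta_j$. Then

$$
b_j:=c_j-c_{j-1}=c_{j-1}-P\zeta_j=\tfrac12(c_j-P\zeta_j). \tag{5}
$$

Set $z_{2j-1}(c)=\zeta_j$. A state at an even bond is a position $a\in\{0,\dots,3P-1\}$. A state at an odd bond is such a position together with a bit. The path $\pi^{c,\alpha}$ has positions

$$
a_{2j}=\alpha+2c_j,\qquad a_{2j-1}=\alpha+c_{j-1}+c_j,
$$

and carries the bit $\zeta_j$ at bond $2j-1$. Its position changes by $b_j$ at each of the sites $2j-1$ and $2j$. Since $b_j\equiv2^{j-1}c\pmod P$ and $P$ is odd, this change determines $c$. The position then determines $\alpha$, which proves (R1).

Define the weights by

$$
\begin{aligned}
\omega_{2j-1}\big(z;a,(a',\zeta)\big)&=\mathbf 1[\zeta=z]\;t^{\,2^{-j}((a'-a)^2-2P\zeta a)},\\
\omega_{2j}\big(z;(a',\zeta),a''\big)&=t^{\,2^{-j}((a''-a')^2+P\zeta a'')},\\
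u_c(a)&=\mathbf 1[0\le a-2c<P]\;t^{\,ca},\\
w_c(a)&=t^{\,-2^{-J}c_Ja+\sum_{j=1}^J2^{1-j}b_j^2}.
\end{aligned}
$$

The last two expressions for $b_j$ in (5) give the identity

$$
\begin{aligned}
(a'-a-b_j)^2+(a''-a'-b_j)^2
={}&\big((a'-a)^2-2P\zeta_ja\big)+\big((a''-a')^2+P\zeta_ja''\big)\\
&+2c_{j-1}a-c_ja''+2b_j^2 .
\end{aligned}
$$

Substitute $(a,a',a'')=(a_{2j-2},a_{2j-1},a_{2j})$, multiply by $2^{-j}$ and sum over $j$. The second line telescopes to

$$
ca_0-2^{-J}c_Ja_{2J}+\sum_{j=1}^J2^{1-j}b_j^2,
$$

which is the exponent of $u_c(a_0)w_c(a_{2J})$. A path has nonzero weight exactly when it carries the bits $\zeta_j$ and starts at $a_0=\alpha+2c$ for some $\alpha$. Its weight is then $t^E$, where

$$
E=\sum_{j=1}^J2^{-j}\Big((a_{2j-1}-a_{2j-2}-b_j)^2+(a_{2j}-a_{2j-1}-b_j)^2\Big)\ge0 .
$$

We have $E=0$ exactly when the path is $\pi^{c,\alpha}$. This proves (R2).

For odd $d$, build the router on $d+1$ sites and replace $w_c$ by $\sum_{\sigma'}\omega_{d+1}(0;\cdot,\sigma')w_c(\sigma')$. The weight of a path then tends to the number of paths $\pi^{c,\alpha}$ that extend it. By (R1), this number is $0$ or $1$, as required. ∎

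Lemmas 10 and 11 give rank $6P(N+2)\le18(N+2)\Gamma$. This proves Thm. 4(ii).

### 4. An exact router

To avoid the limit, we split the quadratic penalty into pieces supported on short intervals and store their partial sums in the state.

**Lemma 12 (Exact router).** *Let $p=\log_2P$. For every $d$ there is an exact router of width $P\exp\big(O(\sqrt{p\log(2p)})\big)$.*

*Proof.* Put

$$
\mu=\big\lceil\sqrt{p\log_2(2p)}\big\rceil,\qquad D=\lceil p/\mu\rceil,\qquad h=2^\mu,\qquad T=2\mu D .
$$

Then $P\le h^D\le hP$. Write $c$ and $\alpha$ in base $h$, with digits $c^{(i)}$ and $\alpha^{(i)}$ for $0\le i<D$. We define states and transitions for all $k\in\mathbb Z$ and restrict to the finite chain at the end.

*Bits and buffer.* For $g\in\mathbb Z$ and $0\le i<D$, let $k_{g,i}=gT+2\mu i$. Let the bits $z_k(c)$ at the $\mu$ odd sites immediately before $k_{g,i}$ be the binary digits of $c^{(i)}$. The state contains a buffer with the last $\mu$ bits read at odd sites. At bond $k_{g,i}$, a correctly updated buffer therefore holds $c^{(i)}$.

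*Positions.* The state also contains a position $a_k\in\{0,\dots,(T+1)h-1\}^D$. Write $\Delta_k=a_k-a_{k-1}$. For fixed $i$, the intervals $I_{g,i}=\{k_{g,i}+1,\dots,k_{g+1,i}\}$ partition $\mathbb Z$. On the designated path $\pi^{c,\alpha}$ we prescribe

$$
a^{(i)}_{k_{0,i}}=\alpha^{(i)},\qquad \Delta^{(i)}_k=(-1)^gc^{(i)}\quad(k\in I_{g,i}). \tag{6}
$$

Coordinate $i$ thus oscillates between $\alpha^{(i)}$ and $\alpha^{(i)}+Tc^{(i)}$. Any one step determines all digits of $c$, and then those of $\alpha$. This proves (R1).

*Counters.* For arbitrary positions, define

$$
E_g=\sum_{i=0}^{D-1}\sum_{k\in I_{g,i}}\big(\Delta^{(i)}_k-(-1)^gc^{(i)}\big)^2 .
$$

The inner sum equals

$$
\sum_{k\in I_{g,i}}(\Delta_k^{(i)})^2
+\Big(2(-1)^gc^{(i)}a^{(i)}_{k_{g,i}}+T(c^{(i)})^2\Big)
-2(-1)^gc^{(i)}a^{(i)}_{k_{g+1,i}} .
$$

Charge each square in the first sum to its site $k$, the middle term to site $k_{g,i}$, and the last term to site $k_{g+1,i}$. In the last two charges, read $c^{(i)}$ from the buffer. Every charge is then a function of the two states adjacent to its site, with no further dependence on $c$.

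All charges of $E_g$ lie in the interval $\{gT,\dots,(g+2)T-1\}$. For each parity of $g$, these intervals partition $\mathbb Z$. We include two integer counters in the state, one for each parity. Within the interval of $g$, the corresponding counter holds the sum of the charges of $E_g$ up to and including the current site. It is required to be zero at the last site of the interval. Counter values are restricted to absolute value at most $8DTh^2$. Designated paths satisfy these conditions, because they have $E_g=0$ and the absolute values of their charges sum to at most $D(6T+4)h^2\le8DTh^2$.

*Weights.* Let $\omega_k(z;\sigma,\sigma')=1$ if the buffer and the counters are updated correctly and the zero test, if due, is passed. Otherwise let it be $0$. Let $u_c$ and $w_c$ be the indicators of the sets $\{\pi_0^{c,\alpha}\}_\alpha$ and $\{\pi_d^{c,\alpha}\}_\alpha$. Each path $\pi^{c,\alpha}$ has weight one.

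Conversely, a path of weight one starts at some $\pi_0^{c,\alpha}$ and ends at some $\pi_d^{c,\alpha'}$. Extend it to $\mathbb Z$ by these two designated paths. All transitions of the extended path are allowed. Its buffers are therefore correct, and the zero tests give $E_g=0$ for all $g$. Hence all its steps are those in (6), and its positions agree with those of $\pi^{c,\alpha}$. Buffers and counters are determined by the bits and the positions, so the two paths coincide. This proves (R2).

The width is

$$
\rho=h\,\big((T+1)h\big)^D(16DTh^2+1)^2 .
$$

Since $h^D\le hP$ and $T=O(p)$, we obtain $\log(\rho/P)=O(\mu+D\log(2p))=O(\sqrt{p\log(2p)})$. ∎

Lemmas 10 and 12, together with $P\le3\Gamma$, prove Thm. 4(iii).

### 5. Removing the boundary vectors

*Proof of Thm. 4(iv).* With $Q=mP$ as in Lemma 10, let $K$ be the least positive integer with $2^K\ge Q(K+1)$. Then $2\le K=O(\log(n\Gamma))$. The vector $u_l$ and the types $q(1,l),\dots,q(K,l)$ depend on $l$ only through the key

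$$
\kappa(l)=\big(l\bmod Q,\ \min\{\hat l,K+1\}\big).
$$

There are at most $Q(K+1)$ keys, and we encode them as distinct binary words of length $K$.

For each key $\kappa$, take the corresponding factors $u_l^TA^1_{q(1,l)},A^2_{q(2,l)},\dots,A^K_{q(K,l)}$. Multiply the $k$-th factor by $\mathbf 1[y=\kappa_k]$, where $y\in\{0,1\}$ is the new activation type at site $k$. Combine the factors of all keys side by side at site $1$, block-diagonally at sites $2,\dots,K-1$, and stacked vertically at site $K$. Let equation $l$ use the word $\kappa(l)$ as its pattern on these sites.

Only the summand with key $\kappa(l)$ survives, so the product of the first $K$ factors is unchanged. Now $r_0=1$, the rank $r_K$ is unchanged, and the ranks in between have grown by a factor of at most $Q(K+1)$. The mirror image of this construction on the last $K$ sites removes $w_l$. ∎

## Appendix B. Proof of the lower bounds in Theorem 4

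Let $F$ have an $(n,r)$-representation. Then every $F_l$ has separation rank at most $r$ at every bond. Moreover, let $U_k\subset H$ be the span of the entries of all cores at site $k$, so that $\dim U_k\le nr^2$. Integrating $F_l$ against a square-integrable function of the variables other than $x_k$ gives an element of $U_k$. We also use that, for orthonormal $\phi_1,\dots,\phi_J$ and a subspace $U$,

$$
\sum_{j=1}^J\operatorname{dist}(\phi_j,U)^2\ge J-\dim U. \tag{7}
$$

This holds because the orthogonal projection onto $U$ has trace $\dim U$.

Fix a profile, amplitudes $\lambda_1,\dots,\lambda_R>0$ and $d\ge2\max_iL_i+2$. Call $l$ *admissible* if $2\le l\le d-\max_iL_i$. At least $d/2$ indices are admissible. Choose an orthonormal family $\phi_{\tau ab}\in H$, indexed by $a,b\in[N]$ and $\tau=(l,i)$ with $l$ admissible. Put

$$
\eta_\tau=N^{-(L_i+1)/2}\sum_{a_{l-1},\dots,a_{l+L_i-1}\in[N]}\ \prod_{k=l-1}^{l+L_i}\phi_{\tau a_{k-1}a_k}(x_k),
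\qquad a_{l-2}=a_{l+L_i}=1 .
$$

This is a term of rank $N$ and norm one on the window of range $L_i$ around $l$. The *test system* has $f_l=\sum_i\lambda_i\eta_{(l,i)}$ for admissible $l$, and $f_l=0$ otherwise.

**Lemma 13 (Test systems).**

*(a) For admissible $l$, every function of TT rank at most $r$ within $\varepsilon$ of $f_l$ satisfies*

$$
r\ge N\Big(R-\varepsilon^2\max_i\lambda_i^{-2}\Big).
$$

*(b) Every system within $\varepsilon$ of $f$ that has an $(n,r)$-representation satisfies*

$$
nr^2\ge\frac{N^2}{2}\Big(\sum_iL_i-\varepsilon^2\max_i L_i\lambda_i^{-2}\Big).
$$

*Proof.* (a) At the bond between $l-1$ and $l$, the function $\eta_{(l,i)}$ has $N$ singular values equal to $N^{-1/2}$. For different $i$, the left singular vectors are orthogonal, and so are the right ones. Hence $f_l$ has the singular values $\lambda_i/\sqrt N$, each repeated $N$ times. The Eckart–Young theorem gives $\varepsilon^2\ge(NR-r)\min_i\lambda_i^2/N$.

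(b) Let $F$ be the approximating system. For $\tau=(l,i)$, let $\Pi_\tau$ act on the variable $x_{l-1}$ as the orthogonal projection onto $\operatorname{span}\{\phi_{\tau1a}\}_a$. Put $\delta_\tau=\|\Pi_\tau(F_l-f_l)\|$. For fixed $l$, these projections are mutually orthogonal, so

$$
\sum_i\delta_{(l,i)}^2\le\varepsilon^2. \tag{8}
$$

Fix a site $k$, and let $\mathcal T_k$ be the set of $\tau=(l,i)$ with $l\le k<l+L_i$. For $\tau\in\mathcal T_k$, separating the factor at site $k$ gives

$$
\eta_\tau=\frac1N\sum_{a,b}\phi_{\tau ab}(x_k)\,\xi_{\tau ab}.
$$

The $N^2$ functions $\xi_{\tau ab}$ of the remaining variables are orthonormal and are fixed by $\Pi_\tau$. Integrating $(N/\lambda_i)f_l$ against $\xi_{\tau ab}$ therefore yields $\phi_{\tau ab}$. The same operation applied to $F_l$ yields an element of $U_k$. By Bessel's inequality,

$$
\sum_{a,b}\operatorname{dist}(\phi_{\tau ab},U_k)^2\le N^2\delta_\tau^2/\lambda_i^2 .
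$$

With (7), this gives

$$
nr^2\ge N^2\sum_{(l,i)\in\mathcal T_k}\big(1-\delta_{(l,i)}^2/\lambda_i^2\big).
$$

Each $(l,i)$ belongs to exactly $L_i$ of the sets $\mathcal T_k$. Summing over $k$ and using (8), we get

$$
dnr^2\ge N^2\sum_{l\text{ admissible}}\Big(\sum_iL_i-\varepsilon^2\max_iL_i\lambda_i^{-2}\Big).
$$

If the bracket is negative, the claim is trivial. Otherwise it follows because at least $d/2$ indices are admissible. ∎

*Proof of Thm. 4(v).* Take $\lambda_i=1$ and let $\varepsilon\to0$ in Lemma 13. Since $\sum_iL_i\ge M/3$, we obtain $r\ge NR$ and $nr^2\ge N^2M/6$.

For the closed format, choose an orthonormal family $\phi_{lia}$. Put $g_{l,i}=\sum_{a=1}^N\phi_{lia}(x_1)\phi_{lia}(x_2)$ for $l\le L_i+1$, and $g_{l,i}=0$ otherwise. If $F$ is within $\varepsilon$ of this system, integrating $F_l$ against $\phi_{lia}(x_2)$ shows that $\operatorname{dist}(\phi_{lia},U_1)\le\varepsilon$. There are $N\sum_i(L_i+1)\ge NM/2$ such functions, while $\dim U_1\le nr$ in a closed representation. Applying (7) and letting $\varepsilon\to0$ gives $nr\ge NM/2$. ∎

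## Appendix C. Proof of Theorem 6

Put $R_\varepsilon=\varepsilon^{-1/(\chi-1/2)}$, $T_\varepsilon=\varepsilon^{-1/(\chi-1)}$ and

$$
M_\varepsilon=\begin{cases}R_\varepsilon^2, & \chi>3/2,\\ \varepsilon^{-2}\log^2(1/\varepsilon), & \chi=3/2,\\ T_\varepsilon, & 1<\chi<3/2.\end{cases}
$$

The two claims are equivalent to $r\asymp NR_\varepsilon$ and $r\asymp N(R_\varepsilon+\sqrt{M_\varepsilon/n})$.

### 1. Upper bounds

**Lemma 14 (Sparsification).** *Every system with decay exponent $\chi>1$ and term rank $N$ is at distance $\lesssim\varepsilon$ from a system of term rank $N$ whose profile has $R\lesssim R_\varepsilon$ and $M\lesssim M_\varepsilon$. The profile depends only on $\chi$ and $\varepsilon$.*

*Proof.* Set $g_{l,L}=0$ for $L>d$. Let $s_j=2^j\lceil R_\varepsilon\rceil$, and let $J\ge1$ be least with $s_J\ge T_\varepsilon$. Then $s_J\le4T_\varepsilon$ and $J\lesssim\log(1/\varepsilon)$. We keep all terms with $L\le s_0$ and discard all terms with $L>s_J$. The discarded part has norm $\lesssim T_\varepsilon^{1-\chi}=\varepsilon$.

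For $1\le j\le J$, define

$$
W_j=\sum_{s_{j-1}<L\le s_j}L^{-\chi}\lesssim s_j^{1-\chi},\qquad
\theta_j=\min\{j^2,(J+1-j)^2,J\},\qquad
m_j=\big\lceil\varepsilon^{-2}s_j^{2-2\chi}\theta_j\big\rceil .
$$

We have $\sum_j\theta_j^{-1}\le\pi^2/3+1$. Since $s_j\le4T_\varepsilon$, the argument of the ceiling is $\gtrsim1$, so rounding costs only a constant factor.

Fix $l$. For each $j$, draw $m_j$ indices $L\in(s_{j-1},s_j]$ with probabilities $L^{-\chi}/W_j$, all independently. Replace the part of $f_l$ belonging to this interval by $W_j/m_j$ times the sum of the drawn terms $g_{l,L}$. The replacements are unbiased and independent, so the expected squared error is at most

$$
\sum_j\frac{W_j^2}{m_j}\lesssim\varepsilon^2\sum_j\theta_j^{-1}\lesssim\varepsilon^2 .
$$

For each $l$, choose an outcome whose squared error is at most its expectation.

The resulting profile consists of the ranges $1,\dots,s_0$ and $m_j$ copies of each $s_j$. Using $\varepsilon^{-2}=R_\varepsilon^{2\chi-1}$ and $\theta_j\le j^2$, we get

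$$
R\lesssim R_\varepsilon+R_\varepsilon\sum_{j\ge1}j^2\,2^{(2-2\chi)j}\lesssim R_\varepsilon .
$$

The load satisfies

$$
M\lesssim R_\varepsilon^2+\varepsilon^{-2}\sum_{j=1}^Js_j^{3-2\chi}\theta_j .
$$

For $\chi>3/2$, the bound $\theta_j\le j^2$ makes the second term $\lesssim\varepsilon^{-2}R_\varepsilon^{3-2\chi}=R_\varepsilon^2$. For $\chi=3/2$, the bound $\theta_j\le J$ makes it at most $\varepsilon^{-2}J^2$, and $R_\varepsilon^2=\varepsilon^{-2}$. For $\chi<3/2$, the bound $\theta_j\le(J+1-j)^2$ makes it $\lesssim\varepsilon^{-2}T_\varepsilon^{3-2\chi}=T_\varepsilon$, and $R_\varepsilon^2\le T_\varepsilon$. In all cases $M\lesssim M_\varepsilon$. ∎

Apply Lemma 14 with a sufficiently small constant multiple of $\varepsilon$, so that the error is at most $\varepsilon/2$. Each component is then a sum of $\lesssim R_\varepsilon$ terms of rank $N$. TT ranks are subadditive, which gives the upper bound in (i). Applying Thm. 4(ii) with accuracy $\varepsilon/2$ gives the upper bound in (ii).

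### 2. Lower bounds

Let $\gamma=2^{-\chi-1}$. For a power of two $s$ and an integer $1\le m\le s$, split $\{s,\dots,2s-1\}$ into $m$ groups of at least $s/(2m)$ elements each. In every group, the weights $L^{-\chi}$ sum to at least

$$
\lambda=\gamma s^{1-\chi}/m .
$$

Choose all $g_{l,L}$ in one group equal to a common multiple of a test term of range $s$. With a suitable factor of at most one, the group contributes $\lambda$ times that term. Different powers of two use disjoint sets of indices $L$. Hence, for large $d$, Def. 5 includes every test system that has, for each of finitely many scales $s$, a number $m=m_s$ of terms with range $s$ and amplitude $\gamma s^{1-\chi}/m_s$.

Put $Z=\gamma^2/(2\varepsilon^2)$, so that

$$
\varepsilon^2\lambda^{-2}=\frac{m^2s^{2\chi-2}}{2Z}. \tag{9}
$$

*All $\chi>1$.* Use one scale with $m=s$, where $s$ is the largest power of two with $s^{2\chi-1}\le Z$. Then (9) is at most $s/2$, and Lemma 13(a) gives

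$$
r\ge Ns/2\gtrsim NR_\varepsilon .
$$

This completes (i). The same bound applies to (ii), and completes it for $\chi>3/2$.

*The case $\chi<3/2$.* Use one scale with $m=1$, where $s$ is the largest power of two with $s^{2\chi-2}\le Z$. Then (9) is at most $1/2$, and Lemma 13(b) gives

$$
nr^2\ge N^2s/4\gtrsim N^2T_\varepsilon .
$$

*The case $\chi=3/2$.* Let $J$ be the largest integer with $4^J\le JZ$. Use the $J$ scales $s=2^{J+1},\dots,2^{2J}$, with $m_s=4^J/s$. Then $\sum_iL_i=J4^J$. By (9), every term satisfies

$$
\varepsilon^2L_i\lambda_i^{-2}=\frac{16^J}{2Z}\le\frac{J4^J}{2}.
$$

Lemma 13(b) gives $nr^2\ge N^2J4^J/4$. By maximality, $4^{J+1}>(J+1)Z$, so $J\gtrsim\log Z$ and $4^J\gtrsim Z\log Z$. Therefore

$$
nr^2\gtrsim N^2\varepsilon^{-2}\log^2(1/\varepsilon).
$$

In the last two cases we have shown $r\gtrsim N\sqrt{M_\varepsilon/n}$. Together with $r\gtrsim NR_\varepsilon$, this proves (ii). ∎

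## Appendix D. Proof of Observation 7

(i) Let $f_l=\phi(x_l)$, where $\phi$ has mean zero and norm one. These $d$ functions are orthonormal. For $n=1$, all $F_l$ lie in the span of the at most $r^2$ entries of $A^1\cdots A^d$. By (7), $d\varepsilon^2\ge d-r^2$.

(ii) The series $\sum_LL^{-\chi}$ diverges. For any $R$ and large $d$, the indices $L\le d$ can therefore be split into $R$ groups of total weight at least one each. As in App. C, the class then contains the test system with $L_i=\lambda_i=1$ for $i\in[R]$. Lemma 13(a) gives $r\ge N(R-\varepsilon^2)$, and $R$ is arbitrary.

(iii) Let $\psi_0=1$ and $\psi_1$ form an orthonormal basis of $\operatorname{span}\{1,x\}$. Choose distinct words $\beta(1),\dots,\beta(R)\in\{0,1\}^s$. For $s<l\le d-s$, put

$$
f_l=\sum_{i=1}^R\ \prod_{j=1}^s\psi_{\beta_j(i)}(x_{l-j})\,\big(1+\vartheta_{lij}\psi_1(x_{l+j})\big),
$$

and let the other components vanish. For $\vartheta_{lij}=\beta_j(i)$, the $R$ left factors are linearly independent, and so are the $R$ right factors. The Eckart–Young theorem then forces $r\ge R$.

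Now let the $(d-2s)Rs\ge dRs/2$ real parameters $\vartheta_{lij}$ vary freely. Each of them is the inner product of $f_l$ with the fixed function $\psi_1(x_{l+j})\prod_{j'=1}^s\psi_{\beta_{j'}(i)}(x_{l-j'})$. For a fixed selection pattern, the corresponding inner products of $F_l$ are polynomials in the boundary vectors and in the inner products of the core entries with $\psi_0$ and $\psi_1$. These are at most $2dr+2dnr^2\le4dnr^2$ real numbers.

The image of a polynomial map from a space of smaller dimension lies in a proper algebraic subset, and there are only finitely many selection patterns. Arbitrarily accurate approximation for all $\vartheta$ therefore requires $4dnr^2\ge dRs/2$, that is, $r\ge\sqrt{Rs/(8n)}$. ∎
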